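# Sharp Performance Loss Bounds for State Aggregation with Arbitrary Projection Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Roy showed that approximate value iteration with state aggregation loses at most $2\alpha\Delta$ per period, where $\alpha$ is the discount factor and $\Delta$ is the best achievable approximation error. His theorem requires the projection weights to equal an invariant distribution of the resulting policy. We remove this requirement and determine what its removal costs. If the weights are within relative entropy $d$ of that distribution, the coefficient $2\alpha$ becomes $2\alpha(1+4\sqrt d+2d/(1-\alpha))$. If they are correct up to a ratio $\kappa$ on each of $K$ cells, it becomes $2\alpha\kappa^{K-1}$, and this bound extends to the average-cost objective. Both bounds contain the original theorem, and both have asymptotically exact constants. Together they determine the worst-case loss, up to an absolute factor, for all $\alpha$, $\kappa$, and $K$.

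*Key words:* approximate value iteration; state aggregation; projection weights; relative entropy

## 1. Preliminaries.

We work with a communicating Markov decision process (MDP) that has a finite state set $\mathcal S$, finite action sets, and a discount factor $\alpha\in(0,1)$. A stationary policy $\mu$, possibly randomized, has a cost vector $g_\mu$ and a transition matrix $P_\mu$. Write
$$T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J .$$
The fixed points of these operators are the cost-to-go function $J_\mu$ and the optimal cost-to-go function $J^*$. We call $\mu$ *greedy* with respect to $J$ if $T_\mu J=TJ$.

Throughout, $\pi$ denotes any invariant distribution of $P_\mu$. The *loss* is
$$L=(1-\alpha)\,\pi^T(J_\mu-J^*).$$
Products, quotients, inequalities, and scalar functions of vectors are taken componentwise. A scalar added to a vector is added to each component. Logarithms are natural.

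## 2. Preview of results.

Divide $\mathcal S$ into $K$ cells, let $\Phi$ be the matrix of their indicator functions, and put
$$\Delta=\min_{r\in\Re^K}\|J^*-\Phi r\|_\infty .$$
Given weights $w$, let $\Pi_w$ replace a function by its $w$-weighted average on each cell. Approximate value iteration converges to the solution of $\tilde J=\Pi_wT\tilde J$. Let $\mu$ be greedy with respect to $\tilde J$.

Two extreme cases are understood. For arbitrary weights, a result of Tsitsiklis and Van Roy [17] gives
$$L\le \frac{4\alpha}{1-\alpha}\,\Delta. \tag{1}$$
If $w=\pi$ and $\pi$ gives positive mass to every cell, the main theorem of Van Roy [19, Theorem 5.1] gives
$$L\le 2\alpha\Delta. \tag{2}$$
The hypothesis of (2) is demanding. Because $\pi$ depends on $w$, it is itself a fixed point condition, and it may have no solution. The theorem says nothing about weights that are chosen in advance, inherited from an earlier policy, or slightly wrong.

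We extend (2) to all weights. Let $d$ be the relative entropy of $\pi$ with respect to $w$, conditional on the cell. Let $\kappa$ be the largest factor by which $\pi/w$ varies within a cell. We prove that
$$L\le 2\alpha\Big(1+4\sqrt d+\frac{2d}{1-\alpha}\Big)\Delta, \tag{3}$$
$$L\le \frac{4\alpha}{1-\alpha}\big(1-\alpha e^{-d}\big)\Delta, \tag{4}$$
$$L\le 2\alpha\,\kappa^{K-1}\Delta. \tag{5}$$
When $w=\pi$, we have $d=0$ and $\kappa=1$, so each of (3) and (5) reduces to (2). Bound (4) improves on (1) for every finite $d$. Bound (5) has no factor $1/(1-\alpha)$, and we use it to extend the average-cost theorem of [19] as well.

The effect of an error in the weights is smaller than one might expect. Perturbing the proof of (2) directly gives an extra term of order $\Delta\log\kappa/(1-\alpha)$. Since $d\le(\log\kappa)^2/8$, the corresponding term in (3) is quadratic in $\log\kappa$. For $\alpha=0.999$ and $\kappa=1.1$, the coefficient of $\Delta$ is $3996$ in (1) and less than $7$ in (3).

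We also prove matching lower bounds. The worst-case value of $L/\Delta$ is asymptotic to $2+4d/(1-\alpha)$ as $\alpha\uparrow1$ and $d\downarrow0$. For given $\kappa$ and $K$, it tends to exactly $2\kappa^{K-1}$ as $\alpha\uparrow1$. For all $\alpha$, $\kappa$, and $K$, it is within an absolute factor of
$$\alpha\min\Big\{\kappa^{K-1},\ 1+\frac{(1-\kappa^{-1/2})^2}{1-\alpha}\Big\}.$$
This settles how accurate the weights must be. For $K\ge2$ and $\alpha\uparrow1$, a loss of order $\Delta$ is guaranteed if and only if
$$\log\kappa=O\big(\sqrt{1-\alpha}+1/K\big).$$

The proofs are guided by a gambling analogy. Regard the error $\tilde J-J^*$, suitably shifted, as a gambler's capital. The fixed point equation says that the bets are fair under $w$, but the outcomes are drawn from $\pi$. The loss is the rate at which the gambler can withdraw money, and we bound it by choosing a concave utility. The link between logarithmic utility and relative entropy is due to Kelly [11]; see also Barron and Cover [2].

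## 3. State aggregation.

Several methods are known to avoid the factor $1/(1-\alpha)$ in (1). Petrik and Subramanian [14] replace the weighted average by a robust, worst-case one. Dong et al. [6] and Efroni et al. [7] obtain per-period losses proportional to the aggregation error for optimistic online algorithms in episodic problems. Russo [16] does so for policy gradient methods, with an error measure that covers all aggregated policies. These results concern other algorithms, and they do not bound the loss at the fixed point of $\Pi_wT$ for a given $w\ne\pi$.

Mismatched weights are usually handled through concentrability coefficients, as in Munos [13] and, with piecewise constant projections, Xie and Jiang [20]. In our normalization, those bounds keep a factor $1/(1-\alpha)$ however small the mismatch is. Kolter [12], Amortila et al. [1], and van der Laan and Kallus [18] study how the weights affect the error in evaluating a fixed policy. We know of no earlier bound of the form (3), (4), or (5).

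Denote the cells by $\mathcal S_1,\dots,\mathcal S_K$. A *weight vector* is a vector $w\ge0$ with positive mass on every cell. Let $w_k$ be its restriction to $\mathcal S_k$, normalized to sum to one. Then $\Pi_wJ$ equals $w_k^TJ$ on $\mathcal S_k$. Note that $J^*$ varies by at most $2\Delta$ within any cell.

Define $\pi_k$ in the same way whenever $\pi(\mathcal S_k)>0$. Summing over these cells only, set
$$d=\sum_k\pi(\mathcal S_k)\sum_{x\in\mathcal S_k}\pi_k(x)\log\frac{\pi_k(x)}{w_k(x)},\qquad \tau=\frac12\sum_k\pi(\mathcal S_k)\,\|\pi_k-w_k\|_1 .$$
We call $d\in[0,\infty]$ the *divergence*. The *distortion* $\kappa$ is the smallest number $\kappa\ge1$ such that
$$\pi(x)w(x')\le\kappa\,\pi(x')w(x)$$
whenever $x$ and $x'$ share a cell. It is infinite if there is no such number. We do not require $\pi$ to visit every cell.

The following facts are standard.

**LEMMA 3.1.**

(a) *For every positive vector $W$, $\pi^T\log(W/\Pi_wW)\le d$.*

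(b) *$\tau\le\sqrt{d/2}$.*

(c) *Suppose $\kappa<\infty$. On each cell with $\pi(\mathcal S_k)>0$, $w_k$ is proportional to $\omega\pi_k$ for some function $\omega$ with values in $[1,\kappa]$. Moreover, $d\le(\log\kappa)^2/8$.*

PROOF. For (a), assume $d<\infty$. By Jensen's inequality,
$$\sum_{x:\,\pi_k(x)>0}\pi_k(x)\log\frac{w_k(x)W(x)}{\pi_k(x)\,w_k^TW}\le0 .$$
Rearrange and average over cells. Part (b) is Pinsker's inequality [4] on each cell, followed by concavity of the square root.

For (c), a finite distortion forces $\pi_k$ and $w_k$ to have the same support. Their ratio varies on it by a factor of at most $\kappa$, which gives $\omega$. Under $\pi_k$, the random variable $X=\log(w_k/\pi_k)$ therefore lies in an interval of length $\log\kappa$. Hoeffding's lemma [9] gives $0=\log\mathbb Ee^X\le\mathbb EX+(\log\kappa)^2/8$, and $-\mathbb EX$ is the relative entropy on the cell. □

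## 4. Approximate value iteration.

The operator $\Pi_wT$ is an $\alpha$-contraction in the maximum norm, so it has a unique fixed point for every weight vector [8, 17]. The next lemma collects what we need about this fixed point. It allows a slack $\epsilon\ge0$, which can be taken to be zero until §7. Suppose that
$$\tilde J=\Pi_wT_\mu\tilde J,\qquad T_\mu\tilde J\le T\tilde J+\epsilon. \tag{6}$$
Abbreviate $P=P_\mu$, and define
$$E=2\alpha\Delta+\epsilon,\qquad m=\frac{E}{1-\alpha},$$
$$a=T_\mu J^*-J^*,\qquad f=\tilde J-J^*,\qquad y=T_\mu\tilde J-J^*,\qquad \xi=\Pi_wJ^*-J^* .$$

**LEMMA 4.1.** *Under (6), we have $a\ge0$, $L=\pi^Ta$, and*
$$y=a+\alpha Pf,\qquad f=\Pi_wy+\xi,\qquad y\le\alpha\max f+\epsilon,\qquad\|y\|_\infty\le m .$$

PROOF. Since $T_\mu J^*\ge TJ^*=J^*$, we have $a\ge0$. Invariance gives $(1-\alpha)\pi^TJ_\mu=\pi^Tg_\mu$ and $\pi^Ta=\pi^Tg_\mu-(1-\alpha)\pi^TJ^*$, so $L=\pi^Ta$. (This is a case of the performance difference identity [10].)

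The two displayed identities follow from the definitions and (6). Monotonicity of $T$ gives $T\tilde J\le J^*+\alpha\max f$, and hence $y\le\alpha\max f+\epsilon$. Also $y\ge\alpha\min f$. Because $\|\xi\|_\infty\le2\Delta$,
$$\|y\|_\infty\le\alpha\|f\|_\infty+\epsilon\le\alpha\|y\|_\infty+E. \qquad\square$$

## 5. Using arbitrary weights.

The proof of (2) in [19] rests on the identity $\pi^T\Pi_\pi=\pi^T$. For general weights we use Lemma 3.1(a) in its place. To do so, we first turn the additive relations of Lemma 4.1 into a multiplicative inequality.

**THEOREM 5.1.** *Consider any MDP, partition, and weight vector $w$. Let $\tilde J=\Pi_wT\tilde J$, let $\mu$ be greedy with respect to $\tilde J$, and let $\pi$ be invariant for $P_\mu$. Then*
$$(1-\alpha)\pi^T(J_\mu-J^*)\le2\alpha\Delta\,\min\Big\{1+4\sqrt d+\frac{2d}{1-\alpha},\ \ \frac{2(1-\alpha e^{-d})}{1-\alpha}\Big\}.$$

PROOF. We assume only (6) and prove the bound with $E$ in place of $2\alpha\Delta$. If $E=0$, Lemma 4.1 gives $y=f=a=0$, so assume $E>0$. Define
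$$s=\frac{m-y}{2m},\qquad\bar s=\Pi_ws,\qquad q=\frac{E-\alpha\xi}{2E},\qquad\hat a=\frac a{2m}.$$
The vectors $s$, $\bar s$, and $q$ take values in $[0,1]$. By Lemma 4.1,
$$s+\hat a=P\,\frac{m-\alpha\Pi_wy-\alpha\xi}{2m}=P\big(\alpha\bar s+(1-\alpha)q\big). \tag{7}$$
In particular $0\le\hat a\le1$, so $L\le 2m$. This settles the case $d=\infty$, and we now assume $d<\infty$.

We have $\Pi_wq=1/2$, and $q$ varies by at most $1/2$ within a cell. Therefore
$$\pi^Tq\le\bar q:=\frac{1+\tau}2\in\Big[\frac12,1\Big]. \tag{8}$$

Fix $c\in(0,1)$, and put $t=c(1-\alpha)$ and $W=1-cs>0$. Then
$$W(1-c\hat a)\ \ge\ 1-c(s+\hat a)\ =\ P(1-c\alpha\bar s-tq)\ \ge\ P\big[(\Pi_wW)(1-tq)\big].$$
The equality is (7). The last inequality holds because
$$(1-c\alpha\bar s-tq)-(1-c\bar s)(1-tq)=t\bar s\,(1-cq)\ge0 .$$

Take logarithms, use $\log PV\ge P\log V$ for positive vectors $V$, and average with respect to $\pi$. Since $\pi^TP=\pi^T$, we obtain
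$$\Gamma+\pi^T\log(1-c\hat a)\ge\pi^T\log(1-tq),\qquad\text{where }\Gamma=\pi^T\log\frac W{\Pi_wW}.$$
Concavity of the logarithm gives both $\pi^T\log(1-c\hat a)\le\log(1-cL/(2m))$ and $\log(1-tq)\ge q\log(1-t)$. Together with (8), these yield
$$L\le\frac{2m}c\Big(1-e^{-\Gamma}(1-t)^{\bar q}\Big). \tag{9}$$
By Lemma 3.1(a), we may replace $\Gamma$ by $d$. Letting $c\uparrow1$ and using $\bar q\le1$ gives $L\le2m(1-\alpha e^{-d})$, which is the second bound.

For the first bound, note that the power series of $1-(1-t)^{\bar q}$ begins with $\bar qt$ and has nonnegative coefficients summing to one. Hence
$$1-(1-t)^{\bar q}\le\bar qt+(1-\bar q)t^2\le\bar qt+t^2/2 .$$
Also $1-e^{-d}B\le d+1-B$ for $B\in[0,1]$. So (9) implies
$$\frac L{2m}\le\frac dc+\bar q(1-\alpha)+\frac{c(1-\alpha)^2}2 .$$
If $d=0$, then $\bar q=1/2$, and letting $c\downarrow0$ gives $L\le E$. Otherwise choose $1/c=1+(1-\alpha)/\sqrt{2d}$, so that $c\le\sqrt{2d}/(1-\alpha)$. By Lemma 3.1(b),
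$$\frac L{2m}\le d+(1-\alpha)\Big(\frac12+\frac52\sqrt{d/2}\Big).$$
Multiply by $2m=2E/(1-\alpha)$ and use $5/\sqrt2<4$. □

The second bound uses a piecewise linear utility in place of the logarithm. A kink at which the slope falls by the factor $\kappa$ offsets the distortion on one cell.

**LEMMA 5.1.** *Let $P$ be a stochastic matrix with invariant distribution $\pi$, and let $w$ have distortion $\kappa<\infty$. Suppose that $\ell$ is constant on cells and that vectors $\sigma$, $a\ge0$, and $b\ge0$ satisfy*
$$\sigma=a+P\ell-b,\qquad\Pi_w\sigma\le\ell,\qquad\sigma\le\max\ell .$$
*Then $\pi^Ta\le\kappa^{K-1}\pi^Tb$.*

PROOF. Number the cells so that the values of $\ell$ satisfy $\ell_1\le\dots\le\ell_K$. Let $N(t)$ count the indices $k\le K-1$ with $\ell_k>t$, and set
$$\Psi(z)=\int_0^z\kappa^{N(t)}\,dt .$$
This function is concave, and its slopes lie in $[1,\kappa^{K-1}]$.

Take $k\le K-1$ with $\pi(\mathcal S_k)>0$, and let $\psi_k$ be the right derivative of $\Psi$ at $\ell_k$. The left derivative is at least $\kappa\psi_k$. With $\omega$ as in Lemma 3.1(c), every number $\psi_k\omega(x)$ is thus a supergradient of $\Psi$ at $\ell_k$. It follows that
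$$\sum_{x\in\mathcal S_k}\pi(x)\big(\Psi(\sigma(x))-\Psi(\ell_k)\big)\le\psi_k\sum_{x\in\mathcal S_k}\pi(x)\omega(x)\big(\sigma(x)-\ell_k\big)\le0,$$
where the last step uses $\Pi_w\sigma\le\ell$. On $\mathcal S_K$ we have $\Psi(\sigma)\le\Psi(\ell_K)$ because $\Psi$ is increasing. Therefore $\pi^T\Psi(\sigma)\le\pi^T\Psi(\ell)$.

The bounds on the slopes and Jensen's inequality give
$$\Psi(\sigma)\ge\Psi(P\ell)+a-\kappa^{K-1}b\ge P\Psi(\ell)+a-\kappa^{K-1}b .$$
Average with respect to $\pi$ and compare with the previous inequality. □

**THEOREM 5.2.** *Under the hypotheses of Theorem 5.1, if $\kappa<\infty$, then*
$$(1-\alpha)\pi^T(J_\mu-J^*)\le2\alpha\,\kappa^{K-1}\Delta .$$

PROOF. Again we assume only (6) and prove the bound with $E$ in place of $2\alpha\Delta$. Let $F$ equal, on each cell, the maximum of $J^*$ over that cell. Put $e=F-J^*$ and $v=\tilde J-F$. Then $0\le e\le2\Delta$, the vector $v$ is constant on cells, and $f=v+e$. Define
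$$\sigma=y-\alpha e,\qquad\ell=\alpha v+E,\qquad b=E+\alpha(e-Pe). \tag{10}$$
We have $b\ge0$ and $\pi^Tb=E$. By Lemma 4.1, $\sigma=a+P\ell-b$ and
$$\sigma\le y\le\alpha\max f+\epsilon\le\max\ell .$$
Finally, (6) gives $\Pi_wy=v+\Pi_we$, so
$$\Pi_w\sigma=\alpha v+(1-\alpha)\Pi_wy\le\alpha v+(1-\alpha)m=\ell .$$
Lemma 5.1 now gives $L=\pi^Ta\le\kappa^{K-1}E$. □

To state how sharp these results are, consider all instances of Theorem 5.1 with discount factor $\alpha$ and $\Delta>0$. Let $C_{\rm div}(\alpha,d)$ be the supremum of $L/\Delta$ over those with divergence at most $d$. Let $C_{\rm dis}(\alpha,\kappa,K)$ be the supremum over those with $K$ cells and distortion at most $\kappa$.

**THEOREM 5.3.** *Let $\kappa\in[1,\infty)$, $K\ge1$, and $G=(1-\kappa^{-1/2})^2/(1-\alpha)$.*

(a) *$\lim_{\alpha\uparrow1}C_{\rm dis}(\alpha,\kappa,K)=2\kappa^{K-1}$.*

(b) *For every $\alpha\in(0,1)$,*
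$$\tfrac27\,\alpha\min\{\kappa^{K-1},1+G\}\ \le\ C_{\rm dis}(\alpha,\kappa,K)\ \le\ 8\alpha\min\{\kappa^{K-1},1+G\}.$$

(c) *As $\alpha\uparrow1$ and $d\downarrow0$, at any relative rate,*
$$\frac{C_{\rm div}(\alpha,d)}{2+4d/(1-\alpha)}\to1 .$$

The upper bounds follow from Theorems 5.1 and 5.2, and only part (b) needs a calculation. Put $t=(\log\kappa)/2$. Concavity and monotonicity give $1-e^{-t}\ge\min\{t,\sqrt2\}/2$. By Lemma 3.1(c),
$$1-e^{-d}\le\min\{t^2/2,1\}\le2(1-\kappa^{-1/2})^2 .$$
Hence (4) gives $L\le4\alpha(1+2G)\Delta$, which we combine with (5). The lower bounds come from the example of the next section.

## 6. A ladder example.

The example has $n$ *levels* $\mathcal S_k=\{k^-,k^+\}$, $k=1,\dots,n$, and a *top cell* $\{x^\circ,x^*\}$. Thus $K=n+1$. The top cell is a version of the usual two-state example showing that a greedy policy can lose $2\alpha\Delta$ per period (see [3]). The levels amplify this loss.

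**Transitions.** Fix positive numbers $\phi_0,\dots,\phi_n$ with $\sum_{k=1}^n(\phi_{k-1}+\phi_k)=1$. Define a stochastic matrix $P$ by the following rules.

- State $k^+$ moves to level $\min\{k+1,n\}$, and state $k^-$ moves to level $\max\{k-1,1\}$.
- A move to level $k$ lands at $k^+$ or $k^-$ with probabilities proportional to $\phi_k$ and $\phi_{k-1}$, respectively.
- Both states of the top cell move to $x^\circ$.

The *ladder distribution* is given by $\pi(k^+)=\phi_k$ and $\pi(k^-)=\phi_{k-1}$. It is invariant, because the flow into level $k$ is $\phi_{k-1}+\phi_k$. The point mass at $x^\circ$ is also invariant.

**Costs.** Let $h(x^*)=-1$ and $h=0$ elsewhere, and let $m=\alpha/(1-\alpha)$. Choose numbers $z_0\le\dots\le z_{n+1}$, and denote the gaps by $\gamma_k=z_{k+1}-z_k$. Let $\tilde J$ equal $z_k$ on level $k$ and $m$ on the top cell, and put $f=\tilde J-h$.

We will choose a vector $y$ and weights $w$ such that
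$$a:=y-\alpha Pf\ge0,\qquad y\le m,\qquad\Pi_w(y-f)=0. \tag{11}$$
On the top cell we always take $y=m$, $w(x^\circ)=1$, and $w(x^*)=0$. Then (11) holds there, with $a=\alpha$.

Each state has three actions.

1. Move according to $P$, at cost $h-\alpha Ph+a$.
2. Move to $x^*$, at cost $h-\alpha h(x^*)$.
3. Move to a uniformly random state, at a cost so large that this action is never greedy with respect to $h$ or $\tilde J$.

The third action makes the MDP communicating. Applied to $h$, the first two actions give $h+a$ and $h$. Hence $J^*=h$ and $\Delta=1/2$. Applied to $\tilde J$, they give $h+y$ and $h+m$. So (11) implies that the policy $\mu$ that always takes action 1 is greedy with respect to $\tilde J$, and that $\tilde J=\Pi_wT\tilde J$. For any invariant distribution $\pi$, its loss is
$$L=\pi^Ta=\pi^T(y-f)+(1-\alpha)\pi^Tf. \tag{12}$$

Ties between actions are inessential. Lowering $h(x^*)$ slightly makes $\mu$ the only greedy policy, leaves $L$ unchanged, and changes $\Delta$ as little as we wish.

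The point mass at $x^\circ$ has $d=0$, $\kappa=1$, and $L/\Delta=2\alpha$. The same is true when $n=0$ and only the top cell is present.

**Proof of the lower bounds in Theorem 5.3(a) and (b).** Let $n\ge1$ and $\kappa>1$. Put
$$\Sigma=\sum_{k=1}^n\kappa^{k/2},\qquad\beta=\sqrt{2(1-\alpha)}\,\Sigma,\qquad\theta=\frac\beta{1+\beta}.$$
Choose $z_1=(1-\theta)m$, $z_0=\alpha z_1$, and $\gamma_k=\theta m\kappa^{k/2}/\Sigma$ for $k=1,\dots,n$. Then $\gamma_0=(1-\theta)\alpha$ and $z_{n+1}=m$. Define
$$y(k^\pm)=z_{k\pm1},\qquad w(k^+)=\gamma_{k-1},\qquad w(k^-)=\gamma_k,\qquad\phi_k=\phi_0\gamma_0\,\frac{\kappa^k}{\gamma_k}, \tag{13}$$
with $\phi_0$ determined by normalization.

We check (11). We have $a(1^-)=0$ and $a(n^+)=m-\alpha z_n>0$. At the other ladder states, $a(k^\pm)=(1-\alpha)z_{k\pm1}>0$. Clearly $y\le m$. On level $k$, the function $y-f$ takes the values $\gamma_k$ and $-\gamma_{k-1}$, whose $w$-average is zero.

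For the ladder distribution, the distortion on level $k$ is $\phi_k\gamma_k/(\phi_{k-1}\gamma_{k-1})=\kappa$. The first term of (12) telescopes, and the second is at least $(1-\alpha)z_1=\gamma_0$. Thus
$$L\ge\phi_n\gamma_n-\phi_0\gamma_0+\gamma_0\ge\kappa^n\phi_0\gamma_0 .$$
Normalization gives
$$1\le\phi_0+2\sum_{k=1}^n\phi_k=\frac{\phi_0\gamma_0}\alpha\Big(\frac1{1-\theta}+\frac{\beta^2}\theta\Big)=\frac{\phi_0\gamma_0}\alpha(1+\beta)^2 .$$
Since $\Sigma\le\kappa^{n/2}/(1-\kappa^{-1/2})$, we conclude that
$$C_{\rm dis}(\alpha,\kappa,K)\ge\frac{2\alpha\kappa^n}{(1+\beta)^2}\ge2\alpha\Big(\kappa^{-(K-1)/2}+\sqrt{2/G}\Big)^{-2}.$$
As $\alpha\uparrow1$, we have $G\to\infty$, and (a) follows.

Let $M=\min\{\kappa^{K-1},G\}$. The last expression is at least $2\alpha M/6$. The point mass at $x^\circ$ gives the lower bound $2\alpha$, and $\max\{1,M/6\}\ge(1+M)/7$. This proves (b). When $\kappa=1$ or $K=1$, the point mass alone proves both parts. □

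**Proof of the lower bound in Theorem 5.3(c).** To reach the constant $4$, we extend the ladder down to $-m$. Its lowest level is held there by placing heavy weight on an unvisited state, much as in the examples of [17, 19].

Fix $\rho>1$, and write $H=1/(1-\alpha)$. For $\alpha$ close to $1$, let $n$ be the largest integer with $\rho^n\le\sqrt H$, and put $\Sigma=\sum_{k=1}^n\rho^k$. Take $\phi_k$ proportional to $\rho^k$, and set
$$z_0=z_1=-m,\qquad\gamma_k=\frac{(2m-1)\rho^k}\Sigma\quad(1\le k\le n),\qquad y(k^\pm)=z_{k\pm1}+1 .$$
Then $z_{n+1}=m-1$, so $y\le m$. At every ladder state, $a\ge1-(1-\alpha)m>0$.

Add to the first cell a state $x^\dagger$ with $h(x^\dagger)=-1$ and $y(x^\dagger)=\alpha z_1$. Under $P$, it moves as $1^-$ does and is never entered. Then $\Delta$ is still $1/2$, $a(x^\dagger)=0$, and $(y-f)(x^\dagger)=-(1-\alpha)$.

It remains to choose weights with $\Pi_w(y-f)=0$. For $k\ge2$, take
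$$w(k^+)=\gamma_{k-1}-1,\qquad w(k^-)=\gamma_k+1 .$$
Since $\Sigma=O(\sqrt H)$, we have $\gamma_1\to\infty$ as $\alpha\uparrow1$. These weights are therefore eventually positive. The distortion on level $k$ is $\rho(\gamma_k+1)/(\gamma_{k-1}-1)$, which tends to $\rho^2$ uniformly in $k\ge2$.

On the first cell, let $B=\pi_1^T(y-f)\in[1,2m]$. Give $1^\pm$ the weights $\pi_1(1^\pm)$, and give $x^\dagger$ the weight $BH$. The $w$-average of $y-f$ is then zero. The relative entropy on this cell is $\log(1+BH)=O(\log H)$, while its probability is $\phi_0+\phi_1\le(1+\rho)\rho^{-n}=O(H^{-1/2})$.

Applying Lemma 3.1(c) to the other levels, we find that the ladder distribution has divergence at most $(\log\rho)^2/2+o(1)$. For $\alpha$ close to $1$, this is less than $d_\rho:=\rho(\log\rho)^2/2$.

By (12), its loss is at least $(1+\phi_n\gamma_n)-\alpha\ge\phi_n\gamma_n$. Since $\phi_n\ge\rho^n/(2\Sigma)$ and $\rho^n/\Sigma\ge1-1/\rho$,
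$$L/\Delta\ge(2m-1)(1-1/\rho)^2 .$$

Given $d<d_\rho$, mix the ladder distribution and the point mass at $x^\circ$ in proportions $d/d_\rho$ and $1-d/d_\rho$. They occupy different cells, so both the divergence and the loss mix linearly. Therefore
$$C_{\rm div}(\alpha,d)\ge2\alpha\Big(1-\frac d{d_\rho}\Big)+\frac d{1-\alpha}\cdot\frac{(3\alpha-1)(1-1/\rho)^2}{d_\rho}.$$
As $\alpha\uparrow1$ and $d\downarrow0$, the first term tends to $2$, and the coefficient of $d/(1-\alpha)$ tends to $2(1-1/\rho)^2/d_\rho$. This number tends to $4$ as $\rho\downarrow1$. □

## 7. Exploration.

Following de Farias and Van Roy [5], Van Roy [19] also considers Boltzmann exploration. There the operator $T$ is replaced by an operator $T^\epsilon$. The Boltzmann policy $\mu$ associated with $J$ satisfies $T_\mu J=T^\epsilon J\le TJ+\epsilon$ [19, Lemma 7.1]. Every solution of $\tilde J=\Pi_wT^\epsilon\tilde J$ therefore satisfies (6). The proofs in §5 assumed only (6), so they establish the following result for any exploration rule.

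**THEOREM 7.1.** *Consider any MDP, partition, and weight vector. If $\tilde J$ and $\mu$ satisfy (6) and $\pi$ is invariant for $P_\mu$, then*
$$L\le(2\alpha\Delta+\epsilon)\min\Big\{\kappa^{K-1},\ \ 1+4\sqrt d+\frac{2d}{1-\alpha},\ \ \frac{2(1-\alpha e^{-d})}{1-\alpha}\Big\},$$
*where the first term is omitted if $\kappa=\infty$.*

The case of Boltzmann exploration with $w=\pi$ is Theorem 7.1 of [19].

## 8. Computation.

To invoke (2), one must solve for the weights and the approximation together. Our bounds also apply to weights fixed in advance, for which the iteration $J\mapsto\Pi_wTJ$ converges geometrically. Combining §5 with Lemma 3.1(c) gives the following guarantee for that iteration.

**COROLLARY 8.1.** *Suppose that $w$ has distortion at most $\kappa$ relative to every invariant distribution of every stationary policy. Then every policy that is greedy with respect to the limit of approximate value iteration satisfies*
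$$L\le2\alpha\Delta\,\min\Big\{\kappa^{K-1},\ 1+\sqrt2\log\kappa+\frac{(\log\kappa)^2}{4(1-\alpha)}\Big\}.$$

This bears on the question, raised in [19, §9], of how fine a discretization has to be. Suppose that the states are points of a metric space, that $J^*$ is $1$-Lipschitz, and that every invariant distribution is positive with a $\Lambda$-Lipschitz logarithm. With uniform weights and cells of diameter at most $\delta$, we have $\Delta\le\delta/2$ and $\log\kappa\le\Lambda\delta$. Hence
$$L\le\delta+\sqrt2\,\Lambda\delta^2+\frac{\Lambda^2\delta^3}{4(1-\alpha)} .$$
For fixed $\Lambda$, a loss of at most $\eta\le1$ is achieved with $\delta$ of order $\min\{\eta,(\eta(1-\alpha))^{1/3}\}$. Bound (1) would call for $\delta$ of order $\eta(1-\alpha)$.

## 9. Extensions and open issues.

The divergence is infinite if $w$ omits a state that $\pi$ visits. At the price of larger constants, it can be replaced by the squared Hellinger distance
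$$\mathcal H=\sum_k\pi(\mathcal S_k)\sum_{x\in\mathcal S_k}\Big(\sqrt{\pi_k(x)}-\sqrt{w_k(x)}\Big)^2,$$
which never exceeds $2\tau$.

**THEOREM 9.1.** *Under the hypotheses of Theorem 7.1,*
$$L\le2(2\alpha\Delta+\epsilon)\Big(1+\frac{6\mathcal H}{1-\alpha}\Big).$$

PROOF. Assume $E>0$, as before. The derivation of (9) did not use finiteness of $d$. Take $c=1/2$ there, so that $X=W/\Pi_wW\le2$, and put $\zeta=\sqrt X-1$. Then $X-1=2\zeta+\zeta^2$, and Taylor's theorem gives $\log X\le2\zeta-\zeta^2/2$. At each state where $\pi_k+w_k>0$,
$$\pi_k\log X-w_k(X-1)\le2\zeta(\pi_k-w_k)-\zeta^2\Big(w_k+\frac{\pi_k}2\Big)\le\frac{(\pi_k-w_k)^2}{w_k+\pi_k/2}\le3\big(\sqrt{\pi_k}-\sqrt{w_k}\big)^2 .$$
Since $w_k^T(X-1)=0$, summing gives $\Gamma\le3\mathcal H$. Now (9) yields $L\le4m\big(3\mathcal H+(1-\alpha)/2\big)$. □

We next turn to the average-cost objective, setting $\alpha=1$ in $T$ and $T_\mu$. In a communicating MDP, the optimal average cost $\lambda^*$ is constant, and some vector $h^*$ satisfies $Th^*=h^*+\lambda^*$ [15]. The following result contains Theorem 9.1 of [19] as the case of Boltzmann exploration with $w=\pi$.

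**THEOREM 9.2.** *Suppose that $\tilde J=\Pi_w(T_\mu\tilde J-\tilde\lambda)$ for a scalar $\tilde\lambda$, and that $T_\mu\tilde J\le T\tilde J+\epsilon$. If $\pi$ is invariant for $P_\mu$ and $\kappa<\infty$, then*
$$\pi^Tg_\mu-\lambda^*\le\kappa^{K-1}\Big(2\min_r\|h^*-\Phi r\|_\infty+\epsilon\Big).$$
*For $\epsilon=0$, the coefficient $2\kappa^{K-1}$ is best possible for every $\kappa$ and $K$.*

PROOF. Put
$$a=T_\mu h^*-h^*-\lambda^*\ge0,\qquad f=\tilde J-h^*,\qquad y=T_\mu\tilde J-h^*-\lambda^* .$$
Then $\pi^Ta=\pi^Tg_\mu-\lambda^*$ and $y=a+Pf\le\max f+\epsilon$. Define $E$, $e$, $v$, and the vectors in (10) as before, with $h^*$ in place of $J^*$ and $\alpha=1$. We again have $\sigma=a+P\ell-b$, $b\ge0$, $\pi^Tb=E$, and $\sigma\le\max\ell$.

The fixed point equation gives $\Pi_w\sigma=v+\tilde\lambda-\lambda^*$. On a cell where $v$ is largest, this and $\sigma\le\max\ell$ imply $\tilde\lambda-\lambda^*\le E$. Hence $\Pi_w\sigma\le\ell$ everywhere, and Lemma 5.1 gives the bound.

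For sharpness, use the states and actions of §6 with $\alpha=1$. Take $z_0=0$, $\gamma_0=1$, and $\gamma_k=B>0$ for $k\ge1$, with $w$ and $\phi$ as in (13). Set $y(k^\pm)=z_{k\pm1}+1$. On the top cell, set $\tilde J=z_{n+1}$ and $y=z_{n+1}+1$.

Then $a=y-Pf\ge0$, so $Th=h$ and $\lambda^*=0$. Action 1 is greedy because $y\le z_{n+1}+1$. Since $\Pi_w(y-f)=1$, the fixed point equation holds with $\tilde\lambda=1$. Under the ladder distribution, the average cost is $1+(\kappa^n-1)\phi_0$, which tends to $\kappa^n$ as $B\to\infty$. The approximation error is $1/2$. For $K=1$, the top cell alone attains the bound. □

Because $K$ is arbitrary here, no bound of the form $C(d)\Delta$ can hold for the average-cost objective when $d>0$.

Theorem 9.2 also covers discounted cost from an arbitrary initial distribution $\nu$. Replace each $P_\mu$ by $\alpha P_\mu+(1-\alpha)\mathbf 1\nu^T$. The pair $h^*=J^*$, $\lambda^*=(1-\alpha)\nu^TJ^*$ solves the resulting optimality equation, which is all that the proof needs. Thus (6) implies
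$$(1-\alpha)\nu^T(J_\mu-J^*)\le\kappa^{K-1}(2\Delta+\epsilon),$$
where $\kappa$ is now measured against the discounted occupancy $(1-\alpha)\nu^T(I-\alpha P_\mu)^{-1}$.

Two questions remain open. We have found the exact worst-case coefficients only in the limits of Theorem 5.3 and for average cost, and we do not know their exact values for a general fixed discount factor. We have also determined how accurate the weights must be, but not how to find such weights for a general MDP. It would be useful to identify classes of problems, beyond those of Corollary 8.1, for which a divergence of order $1-\alpha$ can be reached efficiently.
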